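# ORDERING BY t-STATISTICS ATTAINS THE COMPUTATIONAL LIMIT OF VARIABLE SELECTION IN NORMAL LINEAR MODELS, UNDER THE EXPONENTIAL TIME HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Loh (1997) avoid an all-subsets search by ordering the covariates by their t-statistics. They assume that the smallest eigenvalue $\kappa$ of the covariance matrix stays away from zero. We determine how far any fast method can relax this assumption, in the worst case over covariance matrices. The covariates and errors are normal, the error variance is one, a fixed number $k$ of the $M$ covariates are true, $n=\lceil M^\alpha\rceil$ with $\alpha>1$, and $n\kappa\beta_{\min}^2\ge 2r\log M$. For $r>1$ the t-statistics put the true covariates first. For $r\le1$ they reduce the search to about $M^{(1-r)k}$ subsets. Under the randomized strong exponential time hypothesis, we prove that no procedure finds the true model in time $M^{(1-r-\eta)k}$, provided $C\log k\le\alpha\le k/C$ for a constant $C=C(\eta)$. This holds even for models so well separated that the all-subsets form of Zheng and Loh's criterion is consistent. Under the weaker randomized exponential time hypothesis, for every $\alpha>1$ and $r<1$, all-subsets search cannot be matched in polynomial time of degree independent of $k$.

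*Key words and phrases:* All-subsets search, collinearity, computational lower bound, random covariates, t-statistic.

## 1. Introduction

Suppose that a response and $M$ random covariates are related by

$$y_i=\mathbf x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and that the true model $\Gamma=\{j:\beta_j\ne0\}$ has $k$ elements. Write $\mathrm{RSS}(\Theta)$ for the residual sum of squares of a submodel $\Theta\subseteq\Omega=\{1,\dots,M\}$, and put $\hat\sigma^2=\mathrm{RSS}(\Omega)/(n-M)$. Even when $k$ is known, the all-subsets estimator

$$\tilde\Gamma=\arg\min_{|\Theta|=k}\mathrm{RSS}(\Theta) \tag{2}$$

compares of the order of $M^k$ fits.

Zheng and Loh (1997), following a proposal of Daniel and Wood (1980), sort the covariates by the absolute values of their t-statistics $T_j$ in the full model. They then minimize

$$\mathrm{RSS}(\Theta)+h_n(|\Theta|)\hat\sigma^2 \tag{3}$$

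over the initial segments of this ordering, with a penalty $h_n$ of order between $M$ and $n$. The consistency of their method rests on the property

$$P\Big(\min_{j\in\Gamma}|T_j|>\max_{j\notin\Gamma}|T_j|\Big)\to1. \tag{4}$$

To prove (4), they require that the smallest eigenvalue $\kappa$ of $\Sigma=E(\mathbf x_1\mathbf x_1')$ be bounded away from zero. An all-subsets search does not need this condition. It needs only that no other set of at most $k$ covariates imitate the true regression function too closely. The eigenvalue condition is thus the price of the computational saving, and one may ask whether a better ordering, or a different fast method altogether, would lower it.

Many hardness results for sparse regression are known. For arbitrary data, Natarajan (1995) proves NP-hardness, and Har-Peled, Indyk and Mahabadi (2016) give conditional lower bounds for fixed $k$. Gupte and Vaikuntanathan (2021) exclude running time $M^{(1-\eta)k}$ under conjectures on weighted cliques or lattices, and under the strong exponential time hypothesis for certain non-Euclidean losses. Lin, Mirrokni and Woodruff (2026) give a conditional lower bound, in terms of a condition number, on how many covariates a polynomial-time method must retain.

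For data generated by (1), Zhang, Wainwright and Jordan (2014) show, under a complexity assumption, that the prediction error of polynomial-time methods must depend on a restricted eigenvalue of a fixed design. Gao and Aragam (2025) carry this over to variable selection. Their result is the closest to our question, but it leaves the constants unspecified and loses a small power of $k$. For normal covariates, Gupte, Vafa and Vaikuntanathan (2024) exclude time $M^{o(k)}$ under lattice assumptions. To our knowledge, no earlier result locates the eigenvalue at which selection becomes hard, with its constant, or gives the cost of selection below that point.

We obtain both for normal models, assuming the exponential time hypotheses. The threshold is

$$n\kappa\beta_{\min}^2=2\sigma^2\log M,$$

where $\beta_{\min}=\min_{j\in\Gamma}|\beta_j|$ and $\sigma^2$ is the error variance. The t-statistics satisfy (4) as soon as the left side exceeds the right by a fixed factor greater than one. At a fraction $r<1$ of the threshold, they confine the true covariates to a list of about $M^{1-r}$. In Section 2 we show that searching all $k$-subsets of this list has the best possible worst-case exponent, to first order in $k$, when $n=\lceil M^\alpha\rceil$ and $\log k\ll\alpha\ll k$. In Section 3 we show that the threshold itself is the same for every $\alpha>1$. The proofs are in the Appendix.

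## 2. The Cost of Consistent Selection

Throughout, $k$ is a fixed integer, $\alpha>1$ and $r>0$ are fixed rational numbers, $n=\lceil M^\alpha\rceil$, and $M\to\infty$. Constants in $O(\cdot)$ may depend on the fixed parameters. The design matrix is $\mathbf X$, the projection onto its columns in $\Theta$ is $\mathbf P_\Theta$, and $\mathbf P=\mathbf P_\Omega$. The approximation error of a submodel is

$$\Delta(\Theta)=\min\{(\beta-b)'\Sigma(\beta-b):\ b_j=0\text{ for }j\notin\Theta\}.$$

We use the following conditions.

**(D1)** The $\mathbf x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma_{jj}\le2$ for all $j$. The $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the $\mathbf x_i$. Also $|\Gamma|=k$, and $1/2\le|\beta_j|\le2$ for $j\in\Gamma$.

**(D2)** $n\kappa\beta_{\min}^2\ge2r\log M$.

**(D3)** $n\Delta(\Theta)\ge M^3$ for every $\Theta\ne\Gamma$ with $|\Theta|\le k$.

Condition (D2) replaces Zheng and Loh's eigenvalue condition. Their moment conditions and their conditions on the growth of $M$ all hold here. Condition (D3), which requires $\alpha\ge3$, makes the problem statistically easy.

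Convergence statements are uniform over the models satisfying the stated conditions. In particular they are uniform over the position of $\Gamma$, since otherwise a procedure could confine itself to the first few covariates.

### 2.1. The directed search

For an integer $N\ge k$, the *directed search* is the following procedure.

Step 1. Keep the $N$ covariates with the largest values of $|T_j|$.

Step 2. Among the $k$-subsets of these, select the one with the smallest residual sum of squares.

If Step 1 keeps all of $\Gamma$, the directed search is correct whenever $\tilde\Gamma$ is.

**Theorem 1.** *Assume* (D1) *and* (D2).

(i) *If $r>1$, then* (4) *holds.*

(ii) *If $0<\eta<r\le1$ and $N=\lceil M^{1-r+\eta}\rceil$, then Step 1 keeps all of $\Gamma$ with probability tending to one.*

(iii) *If* (D3) *also holds and $h_n(j)=jM^2$, then with probability tending to one $\Gamma$ is the unique minimizer of* (3) *over all subsets. In particular, $P(\tilde\Gamma=\Gamma)\to1$.*

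**Remark.**

1. Theorem 1 is elementary and serves as the benchmark for the lower bounds. The constant 2 is familiar as a statistical limit for orthogonal designs; see Butucea, Ndaoud, Stepanova and Tsybakov (2018). Under (D3) it is not a statistical limit, because (iii) holds for every $r>0$.
2. The penalty in (iii) satisfies Zheng and Loh's conditions. By (i) and (iii), their method is consistent under (D1)–(D3) when $r>1$.
3. For $r\le1$, taking $\eta\le1/k$ gives a search over $O(M^{(1-r)k+1})$ subsets. Under (D3) one need not know $k$. The proof of (iii) shows that one may examine the subsets in order of size and stop when $\mathrm{RSS}(\Theta)\le\mathrm{RSS}(\Omega)+M^2\hat\sigma^2$.

### 2.2. The lower bound

A *procedure* is a randomized algorithm that receives the data, truncated to $n$ binary places, and returns a subset of $\Omega$. It may depend on $k$, $\alpha$ and $r$. It *succeeds* on a class of models if, for all large $M$, it returns $\Gamma$ with probability at least $1/2$ under every model in the class.

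A *$w$-formula* is a conjunction of clauses, each of which is a disjunction of at most $w$ Boolean variables or their negations. Let $\nu$ be the number of variables. We use two standard hypotheses (Impagliazzo and Paturi (2001)), both in their form for randomized algorithms.

**(ETH)** For some $\gamma>0$, satisfiability of 3-formulas cannot be decided in time $O(2^{\gamma\nu})$.

**(SETH)** For each $\eta>0$ there is a $w$ such that satisfiability of $w$-formulas cannot be decided in time $O(2^{(1-\eta)\nu})$.

**Theorem 2.** *Assume* SETH. *For each $\eta>0$ there is a constant $C$ with the following property. If $0<r<1-\eta$ and $C\log k\le\alpha\le k/C$, then no procedure with running time $O(M^{(1-r-\eta)k})$ succeeds on the class of models satisfying* (D1)–(D3).

Let $e(k,\alpha,r)$ be the infimum of the numbers $a$ for which some procedure with running time $O(M^a)$ succeeds on this class. One least squares fit takes time $n^{O(1)}$, with an absolute exponent. Theorems 1 and 2 therefore give the following result.

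**Corollary.** *Assume* SETH, *and let $\alpha_k/\log k\to\infty$ and $\alpha_k/k\to0$. Then*

$$\lim_{k\to\infty}\frac{e(k,\alpha_k,r)}{k}=\max(1-r,0), \tag{5}$$

*and the directed search attains this limit.*

**Remark.**

1. Theorem 2 applies to every ordering rule, since one can return the first $k$ covariates in the ordering. It applies equally to stepwise, penalized and branch-and-bound methods. The proof also covers procedures that are told $\Sigma$.
2. In the models constructed in the proof, the covariates form $k$ highly correlated groups, driven by $2k+1$ common factors. Each group contains one true covariate, whose coefficient tends to one.
3. The bound concerns the worst case over $\Sigma$. Particular covariance matrices may allow faster selection.

The idea of the proof is as follows. We encode a formula in a matrix $A$, so that its satisfying assignment corresponds to a sparse $\beta$ with $A\beta$ close to a known vector $t$. Let $n\kappa_0$ be an integer between $2r\log M+1$ and $2r\log M+3$, and set

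$$\Sigma=\kappa_0I+A'A,\qquad \beta^0=\Sigma^{-1}A't. \tag{6}$$

We cannot simulate data from $\beta$, which is unknown, so we simulate from $\beta^0$. The Kullback–Leibler divergence between the two laws is at most about $rk\log M$. Hence a successful procedure, run on the simulated data, still returns the support of $\beta$ with probability at least $M^{-rk-o(1)}$. If it runs in time $M^{(1-r-\eta)k}$, then repeating it solves the formula faster than trying all of the roughly $M^k$ assignments.

## 3. Arbitrary Polynomial Sample Sizes

Theorem 2 takes $n$ to be a large power of $M$, whereas for normal covariates Zheng and Loh allow any $\alpha>1$. The threshold $r=1$ persists over this whole range, under the weaker of the two hypotheses.

**Theorem 3.** *Assume* ETH. *There is a constant $c_*>0$ with the following property. Let $\alpha>1$, $0<r<1$ and $k\ge\alpha/\{c_*(1-r)\}$. Then there is a class of models satisfying* (D1) *and* (D2) *on which $P(\tilde\Gamma=\Gamma)\to1$ uniformly, but on which no procedure with running time $O(M^{c_*(1-r)k})$ succeeds.*

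For $r\ge1$, the directed search matches the all-subsets search in time $O(n^a)$, with $a$ independent of $k$. Under ETH, no method does so for any $r<1$. Theorem 3 is weaker than Theorem 2 in two respects: its models do not satisfy (D3), and it determines the exponent only up to the factor $c_*$.

## Appendix

Two lemmas used below are stated and proved at the end. We write $P_\beta$ for the law of the data under (1), and $e_i$ for the $i$th unit vector.

Call a $w$-formula a *$(w,c)$-instance* if each variable occurs in at most $c$ clauses and there is exactly one satisfying assignment. An algorithm *solves* the instance if it finds that assignment with probability at least $1/2$. We need two published results.

- Calabro, Impagliazzo, Kabanets and Paturi (2008) prove that ETH and SETH are each unchanged if the formulas are promised to have at most one satisfying assignment.
- The sparsification lemma (Impagliazzo, Paturi and Zane (2001); see also Impagliazzo and Paturi (2001)) writes a $w$-formula as a disjunction of at most $2^{\eta\nu}$ $w$-formulas, in each of which every variable occurs in at most $c(w,\eta)$ clauses. This takes time $2^{\eta\nu}\nu^{O(1)}$, for any fixed $\eta>0$.

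Together they give the following.

**(H1)** Under SETH, for each $\eta>0$ there are $w$ and $c$ such that $(w,c)$-instances cannot be solved in time $O(2^{(1-\eta)\nu})$.

**(H2)** Under ETH, there are $\gamma_0>0$ and $c$ such that $(3,c)$-instances cannot be solved in time $O(2^{\gamma_0\nu})$.

### Proof of Theorem 1.

The smallest singular value of an $n\times M$ standard normal matrix is at least $n^{1/2}-2M^{1/2}$ with probability at least $1-e^{-M/2}$ (Davidson and Szarek (2001)). Hence, with probability tending to one,

$$\mathbf X'\mathbf X\succeq\{1-2(M/n)^{1/2}\}^2\,n\Sigma. \tag{7}$$

Put $V=(\mathbf X'\mathbf X)^{-1}$. Then $\hat\sigma T_j=\beta_jV_{jj}^{-1/2}+Z_j$, where each $Z_j$ is standard normal. By (7) and (D2), for any fixed $r'\in(0,r)$,

$$P\Big\{\min_{j\in\Gamma}\hat\sigma|T_j|>(2r'\log M)^{1/2}\Big\}\to1.$$

The expected number of $j\notin\Gamma$ with $\hat\sigma|T_j|>(2r'\log M)^{1/2}$ is at most $M^{1-r'}$. Markov's inequality gives (i) on taking $r'\in(1,r)$, and (ii) on taking $r'=r-\eta/2$.

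For (iii), note that $\hat\sigma^2\to_P1$ and

$$\mathrm{RSS}(\Gamma)-\mathrm{RSS}(\Omega)\le\|\mathbf P\epsilon\|^2=O_P(M).$$

A model with more than $k$ covariates pays an extra penalty of at least $M^2\hat\sigma^2$, so with probability tending to one all such models lose to $\Gamma$. If $|\Theta|\le k$ and $\Theta\ne\Gamma$, then (7) and (D3) give $\|(I-\mathbf P_\Theta)\mathbf X\beta\|^2\ge M^3/2$. With probability tending to one, all such $\Theta$ therefore satisfy

$$\mathrm{RSS}(\Theta)-\mathrm{RSS}(\Omega)\ge\{\|(I-\mathbf P_\Theta)\mathbf X\beta\|-\|\mathbf P\epsilon\|\}^2\ge M^3/4.$$

This exceeds $kM^2\hat\sigma^2+O_P(M)$, which proves (iii).

Finally, with probability tending to one, $\|V\|$, $\|\mathbf X\|$, $\|\mathbf y\|$ and $1/\hat\sigma$ are all $O(n)$. Truncating the data then changes each $T_j$ and each residual sum of squares by at most $2^{-n}n^{O(1)}$. The conclusions therefore hold for truncated data as well. ∎

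### Proof of Theorem 2.

Take $w$ and $c$ from (H1), applied with $\eta/2$. We shall choose $C\ge100$, so that $k\ge100$. Suppose that a procedure with the stated running time succeeds.

Let a $(w,c)$-instance in $\nu$ variables be given, with $\nu$ large. Add fewer than $k$ variables, each fixed by a one-literal clause, so that there are $km$ in all. Write an assignment in blocks as $v=(v_1,\dots,v_k)$, with $v_i\in\{0,1\}^m$, and let $v^*$ be the satisfying assignment. There is one covariate for each pair $(i,u)$ with $1\le i\le k$ and $u\in\{0,1\}^m$, so $M=k2^m$. The proof has four steps.

**1. Encoding the clauses.** Each block meets at most $cm$ clauses, so a clause shares a block with fewer than $wcm$ others. Color the clauses greedily with $wcm$ colors, so that clauses of the same color meet disjoint sets of blocks. Subdivide each color according to the number of blocks that the clause meets. This gives $d=w^2cm$ colors, some possibly unused.

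To a clause that meets blocks $i_1<\dots<i_s$, attach the path $i_1\to\dots\to i_s\to k+1$. For $1\le i<j\le k+1$ and $u\in\{0,1\}^m$, define $z_{ij}(u)\in\{0,1\}^d$ as follows. Its coordinate $\chi$ is 1 exactly when some clause of color $\chi$ has the edge $i\to j$ on its path and has no literal in block $i$ that is true under $u$.

Let $\phi$ be the integer encoding of Lemma 2, with $K=k^w$. Put $g_{ij}(u)=\phi(z_{ij}(u))$ and

$$S_s(v)=\sum_{1\le i_1<\dots<i_s\le k}\ \prod_{q=1}^s g_{i_qi_{q+1}}(v_{i_q}),\qquad i_{s+1}=k+1. \tag{8}$$

We claim that

$$v\ne v^*\ \Longrightarrow\ S_s(v)\ne S_s(v^*)\ \text{ for some }s\le w. \tag{9}$$

Indeed, $v$ violates some clause. Let $\chi$ be its color and $s$ the number of blocks it meets. Replace $g$ by $z$ in (8), multiply coordinatewise, and consider coordinate $\chi$. The paths of color $\chi$ all have $s$ edges and share only the endpoint $k+1$. So a term is nonzero exactly when it follows the whole path of a clause of color $\chi$ and that clause is violated.

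The coordinate therefore counts the violated clauses of color $\chi$. It is positive at $v$ and zero at $v^*$. Since (8) has at most $K$ terms, Lemma 2 gives (9).

**2. The regression model.** With $C_w$ as in Lemma 2, let

$$R=\max(kK^{C_wd},M^3),\qquad\delta=R^{-w-2}.$$

Then $|g_{ij}(u)|\le R/k$ and $\delta R\le M^{-6}$. Also $R\le M^{C_1\log k}$, where $C_1$ depends only on $w$ and $c$. Choose $C$ so large that $\alpha\ge C\log k$ implies

$$\alpha\ge2w(w+2)C_1\log k+4. \tag{10}$$

Let $\rho$ be an integer power of 2 with $4M^3\le n\rho^2\le16M^3$. The columns of $A$ are

$$a_{iu}=\Big(e_i-\delta\sum_{j=i+1}^{k+1}g_{ij}(u)e_j,\ \ \rho e_i\Big)\in\mathbb R^{k+1}\times\mathbb R^k,$$

and $\Sigma$ is given by (6). The matrix $A$ can be computed in time $M^{1+o(1)}$, and $1\le\|a_{iu}\|^2\le1+o(1)$.

Let $G_v$ be the strictly upper triangular matrix of order $k+1$ with entries $g_{ij}(v_i)$. The first part of $a_{iv_i}$ is row $i$ of $I-\delta G_v$. Put

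$$U_v=(I-\delta G_v)^{-1}=\sum_{s=0}^k\delta^sG_v^s,$$

and define $b(v)\in\mathbb R^k$ and $\tau(v)\in\mathbb R$ by

$$(\mathbf 1_k',0)\,U_v=(b(v)',\tau(v)), \tag{11}$$

where $\mathbf 1_k$ is a vector of ones. This is the classical representation of path sums by triangular matrices (cf. Valiant (1979)). The absolute column sums of $G_v$ are at most $R$, so

$$\tau(v)=\sum_{s=1}^k\delta^sS_s(v),\quad |S_s(v)|\le R^s,\quad |\tau(v)|\le2\delta R,\quad |b_i(v)-1|\le2\delta R. \tag{12}$$

Give covariate $(i,v_i^*)$ the coefficient $b_i(v^*)$, for $i=1,\dots,k$, and set all other coefficients to zero. Multiplying (11) by $I-\delta G_v$ at $v=v^*$ shows that

$$A\beta=(\mathbf 1_k,\ -\tau(v^*),\ \rho\,b(v^*)). \tag{13}$$

For large $M$, condition (D1) holds. Condition (D2) holds because $\kappa\ge\kappa_0$ and $\beta_{\min}\ge1-2M^{-6}$.

**3. Verification of (D3).** Let $|\Theta|\le k$ and $\Theta\ne\Gamma$. Since $\Sigma\succeq A'A$, the quantity $\Delta(\Theta)$ is at least the squared distance from $A\beta$ to the span of the columns of $A$ in $\Theta$.

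Suppose first that, for some $i$, $\Theta$ contains no covariate of the form $(i,u)$. The last $k$ coordinates of (13) then give

$$\Delta(\Theta)\ge\rho^2b_i(v^*)^2\ge\rho^2/4\ge M^3/n.$$

Otherwise $\Theta=\{(i,v_i):1\le i\le k\}$ for some $v\ne v^*$. The vector $\omega=U_ve_{k+1}$ is orthogonal to the first $k$ rows of $I-\delta G_v$. Its last coordinate is 1 and its length is at most 2. Thus $(\omega,0)$ is orthogonal to the columns in $\Theta$. By (11) and (13), its inner product with $A\beta$ is $\tau(v)-\tau(v^*)$.

Let $s$ be the first index at which the integers $S_s(v)$ and $S_s(v^*)$ differ. By (9), $s\le w$. By (12),

$$|\tau(v)-\tau(v^*)|\ge\delta^s-2\sum_{l>s}(\delta R)^l\ge\delta^s(1-4\delta R^{s+1})\ge\delta^w/2.$$

Hence $\Delta(\Theta)\ge\delta^{2w}/16$, which is at least $M^3/n$ by (10).

**4. Solving the instance.** Consider the $2n+1$ targets

$$t=(\mathbf 1_k,\ -j/n,\ \rho\mathbf 1_k),\qquad j=-n,\dots,n.$$

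By (12) and (13), one of them satisfies

$$n\|A\beta-t\|^2\le n^{-1}+4kn\rho^2(\delta R)^2\le1.$$

For that target, the quantity $J$ in Lemma 1 equals $2rk\log M+O(1)$. Under $P_\beta$ the procedure returns $\Gamma$ with probability at least $1/2$. By Lemma 1(i), it returns $\Gamma$ under $P_{\beta^0}$ with probability at least $M^{-rk-o(1)}$.

For each target, generate $\lceil M^{rk+1}\rceil$ independent data sets by Lemma 1(ii). Run the procedure on each, and check whether its output describes a satisfying assignment. This algorithm does not use $v^*$, and it finds $v^*$ with probability tending to one. Its running time is

$$O\big(nM^{rk+1}\{n^{c_0}+M^{(1-r-\eta)k}\}\big)=O\big(M^{(1-\eta)k+(c_0+2)\alpha}\big).$$

Take $C\ge2(c_0+2)/\eta$. Since $\alpha\le k/C$ and $M^k\le k^k2^{\nu+k}$, the running time is $O(2^{(1-\eta/2)\nu})$. This contradicts (H1). ∎

### Proof of Theorem 3.

Replace each clause of a $(3,c)$-instance by the equation

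$$\text{(number of true literals)}=1+z+2z',$$

where $z$ and $z'$ are two new 0–1 variables. This preserves uniqueness of the solution and multiplies the number of variables by at most $1+2c$.

Consider systems $Bv=f$ with $\nu$ unknowns, at most $\nu$ equations, integer entries bounded in absolute value by 3, and exactly one 0–1 solution $v^*$. By (H2), there is a rational $\gamma\in(0,1)$ such that these cannot be solved in time $O(2^{\gamma\nu})$. Set

$$c_*=\frac{\gamma}{4(c_0+1)},\qquad\eta=\min\Big\{\frac r2,\frac{\gamma(1-r)}4\Big\}.$$

**1. The class of models.** Pad a system with fewer than $k$ new unknowns, each required to be zero, so that it has $km$ unknowns. Write $Bv=\sum_{i=1}^kB_iv_i$. Put

$$L=2^{\lfloor m(r-\eta)/(1-r+\eta)\rfloor},\qquad M=k2^mL,\qquad\theta=m^{-2}.$$

Then $L=M^{r-\eta+o(1)}$ and $2^m=M^{1-r+\eta+o(1)}$.

The covariates are indexed by triples $(i,u,j)$ with $u\in\{0,1\}^m$ and $1\le j\le L$. The corresponding column of $A$ is $(e_i,\theta B_iu)$, which does not depend on $j$. Let $t=(\mathbf 1_k,\theta f)$, and define $\Sigma$ and $\beta^0$ by (6). For large $m$ and every $v$,

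$$\theta^2\sum_{i=1}^k\|B_iv_i\|^2\le9k^2/m\le1/2. \tag{14}$$

For $l\in\{1,\dots,L\}^k$, let $\beta^l$ be the indicator vector of $\Gamma_l=\{(i,v_i^*,l_i):1\le i\le k\}$. Then $A\beta^l=t$. Our class consists of all the models $(\Sigma,\beta^l)$ obtained in this way with $m$ large. They satisfy (D1) and (D2).

**2. Consistency of $\tilde\Gamma$.** Let $\Gamma_l$ be the true model. First consider a $k$-subset $\Theta$ that is not of the form $\Gamma_{l'}$. If it omits some value of $i$, then $\Delta(\Theta)\ge1$. Otherwise it corresponds to some $v\ne v^*$, and $\|Bv-f\|\ge1$. By (14), a coefficient vector $b$ at distance $x$ from $\mathbf 1_k$ satisfies

$$\|A_\Theta b-t\|^2\ge x^2+(\theta-x)_+^2\ge\theta^2/2.$$

In either case $\Delta(\Theta)\ge m^{-4}/2$.

By joint normality, $\mathrm{RSS}(\Theta)/\{1+\Delta(\Theta)\}$ has the $\chi^2_{n-k}$ distribution for every $k$-subset $\Theta$. With probability tending to one, all of these at most $M^k$ variables equal $n+O((n\log n)^{1/2})$. Since $m=O(\log n)$, every subset of the kind just considered loses to $\Gamma_l$.

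It remains to consider $\Theta=\Gamma_{l'}$ with $l'\ne l$. Let $\mathcal I=\{i:l_i'\ne l_i\}$. Column $(i,v_i^*,j)$ of $\mathbf X$ can be written as $\zeta_i+\kappa_0^{1/2}\xi_{ij}$. Here $\epsilon$ and the $\xi_{ij}$ are independent $N(0,I_n)$ vectors, and they are independent of $(\zeta_1,\dots,\zeta_k)$. The rows of the latter matrix are i.i.d. normal, with covariance matrix between $I$ and $2I$. Put

$$\mathbf u=\mathbf y-\mathbf X\beta^{l'}=\epsilon+\kappa_0^{1/2}\sum_{i\in\mathcal I}(\xi_{il_i}-\xi_{il_i'}).$$

Then

$$\mathrm{RSS}(\Theta)-\mathrm{RSS}(\Gamma_l)\ge\|\mathbf u\|^2-\|\epsilon\|^2-\|\mathbf P_\Theta\mathbf u\|^2. \tag{15}$$

With probability tending to one, every $\xi_{ij}$ has squared length $n+O((n\log n)^{1/2})$, and its inner products with $\epsilon$, with the $\zeta$'s and with the other $\xi$'s are $O((n\log n)^{1/2})$. Since $n\kappa_0=O(\log n)$, the coordinates of $\mathbf X_\Theta'\mathbf u$ are then $\zeta_i'\epsilon+O(\log n)$, uniformly in $l'$. Also $\mathbf X_\Theta'\mathbf X_\Theta\succeq nI/2$ by (7). Therefore

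$$\max_{l'}\|\mathbf P_\Theta\mathbf u\|^2=O_P(1).$$

The variables $Z_{ij}=\epsilon'\xi_{ij}/\|\epsilon\|$ are standard normal. Hence $Z_{il_i}=O_P(1)$ and $\max_{i,j}Z_{ij}\le(2\log L)^{1/2}+O_P(1)$. It follows that, uniformly in $l'\ne l$,

$$\begin{aligned}\|\mathbf u\|^2-\|\epsilon\|^2&=2|\mathcal I|\,n\kappa_0\{1+o_P(1)\}+2\kappa_0^{1/2}\|\epsilon\|\sum_{i\in\mathcal I}(Z_{il_i}-Z_{il_i'})\\&\ge2|\mathcal I|\,n\kappa_0\{1-(1-\eta/r)^{1/2}-o_P(1)\}.\end{aligned}$$

This tends to infinity. With probability tending to one, (15) is therefore positive for all $l'\ne l$. None of these estimates depends on the system or on $l$, so $P(\tilde\Gamma=\Gamma)\to1$ uniformly on the class.

**3. Solving the system.** Suppose that a procedure with running time $O(M^{c_*(1-r)k})$ succeeds on the class. Apply Lemma 1(i) to each $\beta^l$, with $J=kn\kappa_0$. Under the single law $P_{\beta^0}$, the procedure returns $\Gamma_l$ with probability at least $M^{-rk-o(1)}$, uniformly in $l$.

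These $L^k$ events are disjoint, and each of them reveals $v^*$. One run therefore finds $v^*$ with probability at least

$$L^kM^{-rk-o(1)}=M^{-\eta k-o(1)}.$$

By Lemma 1(ii), $\lceil M^{\eta k+1}\rceil$ runs on simulated data solve the system with probability tending to one. They take time

$$O\big(M^{\eta k+(c_0+1)\alpha+c_*(1-r)k}\big).$$

Each of the three terms in the exponent is at most $\gamma(1-r)k/4$, and $M^{1-r}\le2^m$ for large $m$. The time is thus $O(2^{\gamma km})=O(2^{\gamma\nu})$, a contradiction. ∎

**Lemma 1.** *Let $\Sigma$ and $\beta^0$ be given by* (6), *with normal covariates and errors as in* (D1).

(i) *Suppose that $J=n\kappa_0\|\beta\|^2+n\|A\beta-t\|^2$ lies in $(0,2n]$. Let $\mathcal E$ be an event, determined by the data and by independent random bits, with $P_\beta(\mathcal E)\ge1/2$. Then*

$$P_{\beta^0}(\mathcal E)\ge\tfrac14\exp\{-J/2-(8J)^{1/2}\}.$$

(ii) *Suppose that $A$ and $t$ are rational and can be written in $M^2$ bits, that the columns of $A$ have length in $[1,2]$, and that $\|t\|\le M$. For large $M$, the truncated data under $P_{\beta^0}$ can be simulated to within total variation distance $2^{-n}$ in time $n^{c_0}$, where $c_0\ge2$ is an absolute constant.*

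**Proof.** (i) We use a standard change of measure. The function $Q(b)=\kappa_0\|b\|^2+\|Ab-t\|^2$ is nonnegative and satisfies

$$Q(b)=Q(\beta^0)+(b-\beta^0)'\Sigma(b-\beta^0).$$

With $h=\beta-\beta^0$, it follows that $J_0=nh'\Sigma h\le J$. Under $P_\beta$, the log-likelihood ratio is

$$\ell=\log(dP_\beta/dP_{\beta^0})=\tfrac12\|\mathbf Xh\|^2+\epsilon'\mathbf Xh,$$

and $\|\mathbf Xh\|^2$ is distributed as $(J_0/n)\chi_n^2$. Hence $\ell$ has mean $J_0/2$ and variance $J_0+J_0^2/(2n)\le2J$.

Put $x=J/2+(8J)^{1/2}$. Chebyshev's inequality gives $P_\beta(\ell>x)\le1/4$, so

$$P_{\beta^0}(\mathcal E)\ge e^{-x}P_\beta(\mathcal E\cap\{\ell\le x\})\ge e^{-x}/4.$$

(ii) Compute $\beta^0$ in rational arithmetic. Its size is polynomial, because $\kappa_0\|\beta^0\|^2\le Q(\beta^0)\le Q(0)=\|t\|^2$. Represent each observation as

$$\mathbf x=\kappa_0^{1/2}\xi+A'\zeta,\qquad y=\mathbf x'\beta^0+\epsilon,$$

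with $\xi$, $\zeta$ and $\epsilon$ independent and standard normal. Apply the Box–Muller transformation with $O(n)$ random bits per variable. In polynomial time this gives every entry to within $2^{-3n}$, except on an event of probability at most $2^{-2n}$.

Each entry is normal with variance at least one. The probability that some entry lies within $2^{-3n}$ of a multiple of $2^{-n}$ is therefore $O(nM2^{-2n})$. Outside these two events, the computed truncations are exact. ∎

The last lemma packs $d$ bits into one integer of $O(d\log K)$ bits, in a way that respects sums of products. The Chinese remainder theorem over the integers would cost an extra factor $\log d$, which would force $k$ to grow with $M$. The idea of removing this factor by means of split primes in class field towers is taken from Saha, Xu and Ye (2026), who credit OpenAI's construction for the unit distance problem. They prove a bilinear version of the lemma. The second step of our proof follows the recursion of Chen (2020).

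**Lemma 2.** *For each $w$ there is an integer $C_w$ with the following property. Fix an integer $K\ge100$. For all large $d$ there is a map $\phi:\{0,1\}^d\to\mathbb Z$ with $|\phi|\le K^{C_wd}$ such that, for all $s\le w$, $K'\le K$ and $z_{lq},z'_{lq}\in\{0,1\}^d$,*

$$\sum_{l=1}^{K'}\prod_{q=1}^s\phi(z_{lq})=\sum_{l=1}^{K'}\prod_{q=1}^s\phi(z'_{lq})\quad\Longrightarrow\quad\sum_{l=1}^{K'}\prod_{q=1}^sz_{lq}=\sum_{l=1}^{K'}\prod_{q=1}^sz'_{lq}. \tag{16}$$

*On the right, the operations are coordinatewise in $\mathbb Z^d$. After preprocessing in time $2^{o(d)}$, each value of $\phi$ can be computed in time polynomial in $d$.*

**Proof.** We use two published results.

(a) Suppose that at least 12 primes ramify in a real quadratic field $F_0$, and that the prime $p$ splits in $F_0$. Then $F_0$ has totally real unramified extensions of every degree $2^j$ in which $p$ splits completely. This is the Golod–Shafarevich theorem with splitting conditions; see Tsfasman and Vlăduţ (2002). (The Galois group of the maximal such 2-extension has $g\ge8$ generators, by genus theory, and at most $g+4$ relations. A finite 2-group would need more than $g^2/4$ relations.)

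(b) The covering radius of a lattice in $\mathbb R^D$, multiplied by the length of a shortest nonzero vector of its dual, is at most $D/2$ (Banaszczyk (1993)).

**1. Existence for every $d\ge1$.** Choose a prime $p\in(K,2K]$. Of the 23 odd primes below 90, some twelve have the same quadratic character modulo $p$. Their product $a$ is a nonzero square modulo $p$, so $p$ splits in $\mathbb Q(a^{1/2})$.

By (a), there is a totally real field $F$ of degree $D\in[d,2d]$ in which $p$ splits completely. Unramified extensions preserve the root discriminant, so $|\mathrm{disc}\,F|^{1/D}\le H_0=2\cdot90^6$. The ring of integers $\mathcal O$ of $F$ satisfies $\mathcal O/p\mathcal O\cong\mathbb F_p^D$.

The real embeddings $\iota_1,\dots,\iota_D$ make $\mathcal O$ a lattice in $\mathbb R^D$, whose dual is the inverse different. A nonzero element of the inverse different has absolute norm at least $H_0^{-D}$. By the inequality of arithmetic and geometric means, its length is at least $D^{1/2}/H_0$. By (b), the covering radius of $p\mathcal O$ is at most $HD^{1/2}$, where $H=KH_0$.

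Hence, for each $z\in\{0,1\}^d$, there is a $\psi(z)\in\mathcal O$ whose image in $\mathbb F_p^D$ is $(z,0)$ and which satisfies

$$\sum_{j=1}^D\iota_j(\psi(z))^2\le DH^2. \tag{17}$$

Consider

$$\varpi=\sum_l\prod_q\psi(z_{lq})-\sum_l\prod_q\psi(z'_{lq})\in\mathcal O.$$

It involves at most $2Kw$ values of $\psi$. Let $E_j$ be one plus the sum of the squares of their images under $\iota_j$. Then $|\iota_j(\varpi)|\le2KE_j^{w/2}$. By (17), the average of the $E_j$ is at most $1+2KwH^2$.

If $\varpi\ne0$, then $\prod_j|\iota_j(\varpi)|\ge1$, and so

$$|\iota_1(\varpi)|\ge\prod_{j=1}^D(2KE_j^{w/2})^{-1}\ge\Lambda^{-1},\qquad\Lambda=\{2K(1+2KwH^2)^{w/2}\}^D. \tag{18}$$

Set

$$W=4Kw(1+HD^{1/2})^w\Lambda,\qquad\phi(z)=\lfloor W\iota_1(\psi(z))\rfloor.$$

Replacing each $\iota_1(\psi(z))$ by $\phi(z)/W$ changes $\iota_1(\varpi)$ by at most $2Kw(1+HD^{1/2})^w/W=1/(2\Lambda)$. If the left-hand equality in (16) holds, then (18) forces $\varpi=0$.

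Reducing modulo $p\mathcal O$ now shows that the two vectors on the right of (16) are congruent modulo $p$. Their entries lie in $[0,K]$, so they are equal. Finally, $|\phi|\le K^{C'd}$ for an integer $C'$ that depends only on $w$.

**2. Computation.** Let $d_0=\lceil\frac12\log_2d\rceil$. By Step 1, there is a map $\phi_0$ on $\{0,1\}^{d_0}$ that satisfies (16) and has $|\phi_0|\le K^{C'd_0}$. There are $2^{O(d^{1/2}\log d)}$ candidate maps. Each can be tested in time $d^{O(1)}$, because $K$ and $w$ are fixed. Exhaustive search therefore finds $\phi_0$ in time $2^{o(d)}$.

Cut $z$ into $d_1=\lceil d/d_0\rceil$ pieces $z^{(1)},\dots,z^{(d_1)}$ of length $d_0$, padding the last with zeros. Let $Y=K^{(C'w+2)d_0}$, so that $d^2\le Y\le d^{O(1)}$. For large $d$ there are distinct primes $p_1,\dots,p_{d_1}$ in $(Y,2Y]$, and they can be found in polynomial time. Let $\phi(z)$ be the least nonnegative integer with

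$$\phi(z)\equiv\phi_0(z^{(j)})\pmod{p_j},\qquad j=1,\dots,d_1.$$

Then $\phi\le(2Y)^{d_1}\le K^{C_wd}$, with $C_w=2(C'w+3)$.

Suppose that the left-hand equality in (16) holds for $\phi$. For each $j$, the corresponding sums for $\phi_0$ on the $j$th pieces are congruent modulo $p_j$. Their absolute values are at most $K^{1+C'wd_0}<Y/2$, so they are equal. Applying (16) for $\phi_0$ to each piece completes the proof. ∎
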